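\documentclass[a4paper,oneside]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}
\DeclareMathOperator*{\Lim}{Lim}
\newcommand{\ex}[1]{\langle #1\rangle}

\begin{document}

\title[Multi-rate Sequential Data Transmission]{On Multi-rate Sequential Data Transmission with Three or More Transmitters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study networks in which several transmitters broadcast one data sequence and each receiver decodes it in order, at its own rate. For any number of transmitters, we determine the achievable region when every receiver hears one transmitter, all but one, or all of them. A receiver hearing several transmitters has the nominal capacity on each link, while a receiver hearing only one may have any capacity up to the nominal value. The region is given by a linear program. It contains Li's single-transmitter theorem and both of his exact network regions, and it settles the general on-off network with three transmitters. For on-off networks with arbitrary connections and two decoding rates, we describe the region exactly by almost entropic functions. Together with a theorem of Yashfe, this shows that achievability is undecidable when the number of transmitters is part of the input.
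\end{abstract}
\maketitle

\section{Introduction}

Suppose that three servers stream a long video. Put every third packet into a substream $A$, and the other packets into a substream $B$. In time slot $n$, Server 1 sends $A_n$, Server 2 sends $B_{2n-1}$ and $B_{2n}$, and Server 3 sends $A_n\oplus B_n$. A viewer connected to Servers 1 and 2 plays three packets per slot. So does a viewer connected to Servers 2 and 3, who obtains $B_n$ in time to cancel it. A viewer connected to Servers 1 and 3 cancels $A_n$ instead, and plays $3/2$ packets per slot. Server 3 thus helps two viewers at once, although they drift further and further apart in the video.

Problems of this kind were introduced by Li \cite{li} under the name \emph{multi-rate sequential data transmission}, and the rates above come from one of his examples. His main coding theorem \cite[Theorem 7]{li} says that one transmitter can serve every erasure channel of capacity $c$ at rate $\rho(c)$ if and only if $\int_0^1 c^{-1}d\rho(c)\le1$. For several transmitters he found two exact regions, both for on-off networks, where each link is either absent or at its nominal capacity. In the first, each receiver hears one transmitter or all of them \cite[Theorem 19]{li}. The second has three transmitters and one receiver for each pair, and the two larger decoding rates are equal \cite[Theorem 21]{li}. He left open the general network with three transmitters, and the networks with more. We know of no later progress on these questions.

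The counterpart without sequential decoding is multilevel diversity coding \cite{pet,yz}. Its general three-encoder case was solved by Mohajer, Tian and Diggavi \cite{mtd}, and its two-level case on combination networks is studied in \cite{spd}. These results do not transfer, since the sequential and non-sequential regions already differ for two transmitters \cite[Section 7.2]{li}.

Our main result is Theorem \ref{thm:main} in Section \ref{sec:main}. It adds one term to Li's integral, and thereby covers any number of transmitters whose receivers hear one, all but one, or all of them. The links are on-off, except that single-link receivers may also have any smaller capacity. The three theorems just quoted are special cases. So is the three-transmitter on-off network with all seven receivers and arbitrary rates. Section \ref{sec:onoff} writes out that region, characterizes all on-off networks with two decoding rates, and proves that no algorithm decides achievability for an arbitrary number of transmitters. The converses rest on the tools of Section \ref{sec:tools}.

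\section{Formulation of the Problem}

We use the model of \cite{li}. The message $M_1,M_2,\dots$ consists of independent fair bits, and $M^m=(M_1,\dots,M_m)$. The transmitters are indexed by $[d]=\{1,\dots,d\}$. All terminals know a random variable $Q$, which is independent of the message and the channels.

\begin{defn}[MRS code]
In a \emph{multi-rate sequential code}, Transmitter $k$ sends at time $n$ a bit $X_{k,n}$, a function of $Q$ and the whole message. Receiver $\mathbf c\in[0,1]^d$ observes $X_{k,n}$ with probability $c_k$ and an erasure otherwise, independently over $k$ and $n$. From $Q$ and its observations $Y_{\mathbf c}^N$ up to time $N$, it forms estimates $\widetilde M_m(Q,Y_{\mathbf c}^N)$.
\end{defn}

\begin{defn}[achievable network]
A pair $(r,\mathbf c)$ is \emph{$\epsilon$-admissible} by a code if, for all sufficiently large $N$,
\[
\mathbb P\{\widetilde M_m(Q,Y_{\mathbf c}^N)\ne M_m\}\le\epsilon\qquad\text{whenever }m\le N(r-\epsilon).
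\]
A \emph{network} is a set of such pairs. If it contains $(r,\mathbf c)$, we say that Receiver $\mathbf c$ \emph{demands} $r$. The network is \emph{achievable} if for each $\epsilon>0$ some code makes all its pairs $\epsilon$-admissible.
\end{defn}

Fix nominal capacities $w_1,\dots,w_d\in(0,1]$, and write $w(S)=\sum_{k\in S}w_k$. For $S\subseteq[d]$, Receiver $S$ has capacity $w_k$ from each $k\in S$ and capacity $0$ from the others. A network with only such receivers is an \emph{on-off network}. Receiver $(k,c)$ hears only Transmitter $k$, with capacity $c$.

A function $f$ on the subsets of $[d]$ is \emph{entropic} if $f(S)=H(Z_k:k\in S)$ for some random variables with finite alphabets. It is \emph{almost entropic} if it is a limit of entropic functions. Almost entropic functions are monotone and submodular, and they form a closed convex cone \cite{zy}. An empty maximum is taken to be $0$.

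\section{Some Useful Tools}\label{sec:tools}

Li \cite[Section 6]{li} averages conditional entropies over logarithmic time. We pass to a limit of such averages, so that each receiver is described by one function. Informally, $h_{\mathbf c}(\alpha)$ below is the information per time slot that Receiver $\mathbf c$ holds about the data lying ahead of a player running at rate $\alpha$. The convexity in (a) is a form of \cite[Lemma 15]{li}, and (e) is the erasure inequality in his single-transmitter converse. Parts (c) and (d) supply the further constraints that we need.

\begin{lem}\label{lem:h}
For every achievable network there are functions $h_{\mathbf c}:[0,\infty)\to[0,\infty)$, for $\mathbf c\in[0,1]^d$, with the following properties.
\begin{enumerate}
\item[(a)] $h_{\mathbf c}$ is $1$-Lipschitz, nonincreasing and convex, and $h_{\mathbf c}(0)\le\sum_kc_k$.
\item[(b)] If Receiver $\mathbf c$ demands $r$, then $h_{\mathbf c}(\alpha)=h_{\mathbf c}(0)-\alpha$ for $0\le\alpha\le r$.
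\item[(c)] For each $\alpha$, the function $S\mapsto h_S(\alpha)$ is almost entropic.
\item[(d)] For disjoint $A,B\subseteq[d]$, the ratio $(h_A(\alpha)+h_B(\alpha)-h_{A\cup B}(\alpha))/\alpha$ is nonincreasing in $\alpha>0$.
\item[(e)] For each $k$ and $\alpha$, the ratio $h_{(k,c)}(\alpha)/c$ is nonincreasing in $c>0$.
\end{enumerate}
\end{lem}

\begin{proof}
Admissibility concerns one receiver at a time, so we may couple the channels. Take independent uniform variables $V_{k,n}\in[0,1]$, and let Receiver $\mathbf c$ observe $X_{k,n}$ exactly when $V_{k,n}\le c_k$. Let $\Omega$ consist of $Q$ and all the $V_{k,n}$. For each integer $j\ge2$, choose a code for $\epsilon=1/j$ and put
\[
F^j_{\mathbf c}(t,m)=H\big(Y_{\mathbf c}^{\lfloor t\rfloor}\,\big|\,M^{\lfloor m\rfloor},\Omega\big),\qquad t,m\ge0.
\]
This lies between $0$ and $t\sum_kc_k$. Let $\Lim$ denote the limit along a fixed free ultrafilter on the positive integers. On bounded sequences it is linear, preserves order, and extends the ordinary limit. Define
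\[
\Phi_{\mathbf c}(t,m)=\Lim_j\,\Lim_T\,\frac1T\int_0^T2^{-x}F^j_{\mathbf c}(2^xt,2^xm)\,dx,
\qquad h_{\mathbf c}(\alpha)=\Phi_{\mathbf c}(1,\alpha).
\]
The integrand is bounded, so a fixed shift of $x$ changes the average by $O(1/T)$. Hence
\begin{equation}\label{eq:hom}
\Phi_{\mathbf c}(\lambda t,\lambda m)=\lambda\Phi_{\mathbf c}(t,m)\qquad(\lambda>0).
\end{equation}

(a) Drop the subscript $\mathbf c$. For $m\le m'$,
\[
F^j(t,m)-F^j(t,m')=I\big(Y^{\lfloor t\rfloor};M^{\lfloor m'\rfloor}\,\big|\,M^{\lfloor m\rfloor},\Omega\big).
\]
This lies in $[0,m'-m+1]$, and the additive $1$ disappears on averaging. This proves all of (a) except convexity. The mutual information is also nondecreasing in $t$. Comparing $t=1$ with $t=\lambda>1$ at $(m,m')=(\alpha,\lambda\alpha)$, and using \eqref{eq:hom}, we get
\[
h(\alpha)-h(\lambda\alpha)\le\lambda\big(h(\alpha/\lambda)-h(\alpha)\big).
\]
Thus $h(\alpha)$ lies on or below the chord from $\alpha/\lambda$ to $\lambda\alpha$. If $h$ exceeded one of its chords, this would fail at the rightmost point of maximal excess, for $\lambda$ close to $1$. So $h$ is convex.

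(b) Let $\alpha<r-1/j$. For large $t$, Fano's inequality applied to each message bit gives
\[
F^j(t,0)-F^j(t,\alpha t)\ge\lfloor\alpha t\rfloor\big(1-H_b(1/j)\big),
\]
where $H_b$ is the binary entropy. Hence $h(0)-h(\alpha)\ge\alpha$ for all $\alpha<r$. The Lipschitz property gives equality, and extends it to $\alpha=r$.

(c) The function $S\mapsto F^j_S(t,m)$ is an average of entropic functions. All later operations stay inside a closed convex cone.

(d) The quantity $F^j_A+F^j_B-F^j_{A\cup B}$ equals $I(Y_A^{\lfloor t\rfloor};Y_B^{\lfloor t\rfloor}\mid M^{\lfloor m\rfloor},\Omega)$, which is nondecreasing in $t$. Now use $\Phi_S(1/\alpha,1)=h_S(\alpha)/\alpha$.

(e) The variable $V_{k,n}$ is independent of the message and the rest of $\Omega$, and these determine $X_{k,n}$ and the earlier outputs. The chain rule therefore gives
\[
\frac1cF^j_{(k,c)}(t,m)=\sum_{n\le t}H\big(X_{k,n}\,\big|\,Y_{(k,c)}^{n-1},M^{\lfloor m\rfloor},\Omega\big).
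\]
Given $\Omega$, the outputs for a larger $c$ determine those for a smaller $c$. So each term is nonincreasing in $c$.
\end{proof}

For $a>0$, let $\psi_S(a)$ be the intercept at $0$ of the left tangent to $h_S$ at $a$:
\[
\psi_S(a)=h_S(a)-a\,h_S'(a-).
\]
One may think of $\psi_S(a)$ as the rate of useful symbols at Receiver $S$ that move through the message at speed $a$ or faster. We abbreviate $h_{\{k\}}$ and $\psi_{\{k\}}$ to $h_k$ and $\psi_k$.

\begin{lem}\label{lem:psi}
The functions $\psi_S$ have the following properties.
\begin{enumerate}
\item[(a)] $\psi_S$ is nonincreasing, and $0\le\psi_S\le h_S(0)\le w(S)$. If Receiver $S$ demands $r>0$, then $\psi_S(r)=h_S(0)\ge r$.
\item[(b)] $\psi_{A\cup B}\le\psi_A+\psi_B$ for disjoint $A$ and $B$.
\item[(c)] Let $x\ge0$. Take finitely many positive numbers $a_i\ge x$ and weights $y_i\ge0$ such that $\sum_{i:a_i\ge a}y_i\le\psi_S(a)$ for all $a>0$. Then
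\[
\sum_i\Big(1-\frac x{a_i}\Big)y_i\le h_S(x).
\]
In particular, $(1-x/a)\psi_S(a)\le h_S(x)$ for $a>x$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) follows from Lemma \ref{lem:h}(a),(b) and $h_S\ge0$. The left derivative of $h_S(a)/a$ is $-\psi_S(a)/a^2$, so (b) follows from Lemma \ref{lem:h}(d). For $x>0$, the same identity gives
\[
\frac{h_S(x)}x\ge\int_x^\infty\frac{\psi_S(a)}{a^2}\,da\ge\sum_iy_i\Big(\frac1x-\frac1{a_i}\Big),
\]
which is (c). For $x=0$, use $\sum_iy_i\le\psi_S(\min_ia_i)\le h_S(0)$.
\end{proof}

\section{Coding for One-or-almost-all Networks}\label{sec:main}

\begin{example}[one-or-almost-all network]\label{ex:main}
There are $d\ge2$ transmitters and three kinds of demands.
\begin{itemize}
\item For $0<c\le w_k$, Receiver $(k,c)$ demands $\rho_k(c)$. As in \cite{li}, $\rho_k$ is nondecreasing, right continuous, and zero near $0$. Put $r_k=\rho_k(w_k)$.
\item Receiver $[d]\setminus\{l\}$ demands $s_l$, for each $l\in[d]$.
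\item Receiver $[d]$ demands $R$.
\end{itemize}
A receiver can ignore some of its links, so there is no loss in assuming $r_k\le s_l\le R$ for $k\ne l$. We exclude the trivial case $R=0$, and number the transmitters so that $s_1\ge\dots\ge s_d$.
\end{example}

Our code is specified by a probability distribution $\pi=(\pi_{kl})$ on the ordered pairs with $k\ne l$. A fraction $\pi_{kl}$ of the message is sent by Transmitter $l$ at speed $R$. Transmitter $k$ repeats it at speed $s_l$, for the receiver that misses Transmitter $l$. All the repetitions made by one transmitter are added modulo $2$. Put
\[
p_l=\sum_{k\ne l}\pi_{kl},\qquad z_{kl}=s_l\pi_{kl},\qquad
y_{kl}=\Big(z_{kl}-\max_{j<l,\,j\ne k}z_{kj}\Big)^+,
\]
and define
\begin{equation}\label{eq:cost}
C_k(\pi)=(R-r_k)p_k+\sum_{l\ne k:\,s_l>0}\Big(1-\frac{r_k}{s_l}\Big)y_{kl}.
\end{equation}
The $y_{kl}$ are the increments of a running maximum, so
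\begin{equation}\label{eq:tail}
\sum_{l\ne k:\,s_l\ge a}y_{kl}=\max_{l\ne k:\,s_l\ge a}z_{kl}\qquad(a>0).
\end{equation}

\begin{thm}\label{thm:main}
The network in Example \ref{ex:main} is achievable if and only if there is a distribution $\pi$ such that
\begin{equation}\label{eq:main}
\int_{(0,w_k]}\frac{d\rho_k(c)}c+\frac{C_k(\pi)}{w_k}\le1\qquad\text{for }k=1,\dots,d.
\end{equation}
\end{thm}

\begin{proof}[Proof of converse]
Take the functions of Section \ref{sec:tools}. We write $-l$ for the set $[d]\setminus\{l\}$.

\emph{Step 1: the single-link receivers.} This step is the chain argument of \cite{pet,li}, with its last term retained. Let $0<c_1<\dots<c_n=w_k$. Put $\alpha_0=0$, $\alpha_i=\rho_k(c_i)$ and $g_i=h_{(k,c_i)}/c_i$. By Lemma \ref{lem:h}(a),(b),(e),
\[
g_1(0)\le1,\qquad g_i(\alpha_i)=g_i(\alpha_{i-1})-\frac{\alpha_i-\alpha_{i-1}}{c_i},\qquad g_{i+1}\le g_i.
\]
Hence $g_n(\alpha_n)\le1-\sum_i(\alpha_i-\alpha_{i-1})/c_i$. Since $\rho_k$ vanishes near $0$, the sum tends to the integral as the mesh tends to $0$. Thus
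\begin{equation}\label{eq:budget}
\int_{(0,w_k]}\frac{d\rho_k(c)}c+\frac{h_k(r_k)}{w_k}\le1.
\end{equation}
It remains to find $\pi$ with $C_k(\pi)\le h_k(r_k)$ for every $k$.

\emph{Step 2: choosing $p$.} We construct a probability vector $p$ such that
\begin{align}
Rp_l&\le\psi_l(R)&&\text{for all }l,\label{eq:p1}\\
h_{-l}(0)&\ge R-(R-s_l)p_l&&\text{whenever }s_l>0.\label{eq:p2}
\end{align}
Let $I=\{l:s_l>0,\ h_{-l}(0)<R\}$. For $l\in I$ we have $s_l\le h_{-l}(0)<R$. Put
\[
u_l=\frac{R-h_{-l}(0)}{R-s_l}\quad(l\in I),\qquad u_l=0\quad(l\notin I).
\]
Any probability vector with $u_l\le p_l\le\psi_l(R)/R$ will do. By Lemma \ref{lem:psi}(a),(b), we have $\sum_l\psi_l(R)\ge\psi_{[d]}(R)\ge R$. So it suffices to prove that $u_l\le\psi_l(R)/R$ and $\sum_lu_l\le1$.

For $l\in I$, Lemma \ref{lem:h}(b) gives
\begin{equation}\label{eq:u}
h_{-l}(s_l)=(R-s_l)(1-u_l).
\end{equation}
On the other hand, Lemma \ref{lem:psi} gives
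\[
h_{-l}(s_l)\ge\Big(1-\frac{s_l}R\Big)\psi_{-l}(R)\ge\Big(1-\frac{s_l}R\Big)\big(R-\psi_l(R)\big).
\]
Together these show that $u_l\le\psi_l(R)/R$.

To bound the sum, assume $I\ne\emptyset$. Put $\sigma=\max_{l\in I}s_l<R$ and $\eta=h_{[d]}(R)$, so that $h_{[d]}(\sigma)=R-\sigma+\eta$. For $l\in I$ let $\mu_l=(R-\sigma)/(R-s_l)\in(0,1]$. Then $\sigma=\mu_ls_l+(1-\mu_l)R$. By convexity, \eqref{eq:u} and $h_{-l}(R)\le\eta$,
\[
h_{-l}(\sigma)\le(R-\sigma)(1-u_l)+(1-\mu_l)\eta.
\]
Submodularity gives $\sum_{l\in I}\big(h_{[d]}(\sigma)-h_{-l}(\sigma)\big)\le h_{[d]}(\sigma)$. Therefore
\[
(R-\sigma)\sum_{l\in I}u_l+\eta\sum_{l\in I}\mu_l\le R-\sigma+\eta.
\]
One of the $\mu_l$ equals $1$, and it follows that $\sum_lu_l\le1$.

\emph{Step 3: choosing $\pi$.} Suppose $s_l>0$. By Lemma \ref{lem:psi}(a),(b) and \eqref{eq:p2},
\[
\sum_{k\ne l}\big(\psi_k(s_l)-Rp_k\big)\ge h_{-l}(0)-R(1-p_l)\ge s_lp_l.
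\]
Each summand is nonnegative, by \eqref{eq:p1} and the monotonicity of $\psi_k$. Hence there are numbers $z_{kl}$ with
\[
0\le z_{kl}\le\psi_k(s_l)-Rp_k,\qquad\sum_{k\ne l}z_{kl}=s_lp_l.
\]
Set $\pi_{kl}=z_{kl}/s_l$. If $s_l=0$, divide $p_l$ among the $\pi_{kl}$ arbitrarily.

Fix $k$. For $0<a\le R$, equations \eqref{eq:tail} and \eqref{eq:p1} and the monotonicity of $\psi_k$ give
\[
Rp_k+\sum_{l\ne k:\,s_l\ge a}y_{kl}=Rp_k+\max_{l\ne k:\,s_l\ge a}z_{kl}\le\psi_k(a).
\]
Apply Lemma \ref{lem:psi}(c) with $x=r_k$, weight $Rp_k$ at $R$, and weight $y_{kl}$ at each $s_l>0$ with $l\ne k$. It gives $C_k(\pi)\le h_k(r_k)$. With \eqref{eq:budget}, this proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of achievability]
The code extends the sub-block construction of \cite[Section 7.3]{li}. Adding data of different levels is also the device used in \cite{mtd}. Our blocks grow geometrically, which makes the error probabilities summable over the infinite stream.

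\emph{Step 1: rounding.} Fix $\epsilon>0$ and a small $\beta>0$. Choose $\tau\in(0,\epsilon)$ below all positive numbers among $R$, $s_l$ and $r_k$. For $\lambda>1$, replace each demand $x$ by $0$ if $x<\tau$, and otherwise by the largest integer power of $\lambda$ not exceeding $x$. This preserves the weak inequalities between demands, and each $\rho_k$ becomes a right continuous function with finitely many steps. The integrals in \eqref{eq:main} do not increase, because
\begin{equation}\label{eq:parts}
\int_{(0,w_k]}\frac{d\rho_k(c)}c=\frac{r_k}{w_k}+\int_0^{w_k}\frac{\rho_k(c)}{c^2}\,dc.
\end{equation}
As $\lambda\downarrow1$, the new value of $C_k(\pi)$ tends to the old one. Fix $\lambda\le1+\beta$ so that the left side of \eqref{eq:main} is at most $1+\beta$ for every $k$.

From now on we use the rounded demands. For a positive demand $a$, write $\ex a=\log_\lambda a\in\mathbb Z$. Let $m_0$ be the largest value of $|\ex a|$.

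\emph{Step 2: adding the repetitions.} Let $K$ be large. Cut the message into consecutive blocks $B_m$, $m\ge1$, of $\lfloor K\lambda^m\rfloor$ bits. For $m\le0$, let $B_m$ be the zero string of that length. Split $B_m$ into pieces $U_{kl}(m)$ of $\pi_{kl}K\lambda^m+O(1)$ bits. Here and below, $O(1)$ is uniform in $K$ and $m$. Define
\[
D_k(n)=\bigoplus_{l\ne k:\,s_l>0}U_{kl}\big(n+\ex{s_l}\big),
\]
where the strings are aligned on the left and padded with zeros. At each position of $D_k(n)$, call the contributing bit with the smallest index $l$ the \emph{leader}; padding does not contribute. The summand with index $l$ has length $z_{kl}K\lambda^n+O(1)$, so it contains $y_{kl}K\lambda^n+O(1)$ leaders.

Obtain $B^k_m$ from $B_m$ by replacing every leader in the pieces $U_{kl}(m)$, $l\ne k$, by the bit of $D_k(m-\ex{s_l})$ that it leads. A leader in $U_{kl}(m)$ is thereby added to bits of the pieces $U_{kj}(m-\ex{s_l}+\ex{s_j})$ with $j>l$. Since $s_j\le s_l$, these bits lie in earlier blocks, or in pieces of $B_m$ with a larger second index. Solving in the order $l=d,\dots,1$, we find that
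\begin{equation}\label{eq:inv}
B^k_m\text{ and }B_1,\dots,B_{m-1}\text{ determine }B_m.
\end{equation}

Divide $B^k_m$ into \emph{parts}. Part $i$ has $v_iK\lambda^m+O(1)$ bits and is assigned a speed $a_i$, as follows.
\begin{itemize}
\item The pieces $U_{jk}(m)$, $j\ne k$, form one part, with $v_i=p_k$ and $a_i=R$.
\item For each $l\ne k$ with $s_l>0$, the replaced bits of $U_{kl}(m)$ form a part, with $v_i=y_{kl}/s_l$ and $a_i=s_l$.
\item The remaining bits form a part with $a_i=r_k$.
\end{itemize}
Then $\sum_iv_i=1$ and all $a_i\ge r_k$. By \eqref{eq:cost},
\begin{equation}\label{eq:load}
\sum_ia_iv_i=r_k+C_k(\pi).
\end{equation}

\emph{Step 3: protection against erasures.} Let $c_1<\dots<c_\nu$ be the jump points of $\rho_k$, and put $c_{\nu+1}=w_k$. A \emph{projection} of a string is its inner product with a fresh uniform binary vector supplied by $Q$. Divide time into epochs $n=1,2,\dots$ of length $\lceil(1+2\beta)K\lambda^n\rceil$. In epoch $n$, Transmitter $k$ sends:
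\begin{itemize}
\item for each part with $a_i>0$, a group of $\lceil(a_iv_i/w_k+\delta)K\lambda^n\rceil$ projections of part $i$ of $B^k_{n+\ex{a_i}}$;
\item for each $q\le\nu$, with $a=\rho_k(c_q)$, a group of $\lceil(a/c_q-a/c_{q+1}+\delta)K\lambda^n\rceil$ projections of the whole of $B^k_{n+\ex a}$.
\end{itemize}
By \eqref{eq:parts} and \eqref{eq:load}, the coefficients without $\delta$ add up to the left side of \eqref{eq:main}. So the groups fit into the epoch if $\delta>0$ is small and $K$ is large.

Let $m>m_0$ and $L=K\lambda^m$. We claim that each of the following fails with probability exponentially small in $L$.
\begin{enumerate}
\item[(i)] If $a_i>0$, a link of capacity $w_k$ delivers part $i$ of $B^k_m$ in epoch $m-\ex{a_i}$.
\item[(ii)] For $q\le\nu$, a link of capacity at least $c_q$ delivers $B^k_m$ by the end of epoch $m-\ex{\rho_k(c_q)}$.
\end{enumerate}
We count unerased symbols by the Chernoff bound, and $\kappa>0$ denotes a small constant independent of $K$ and $m$. In (i), at least $(v_i+\kappa)L$ projections of a string of $v_iL+O(1)$ bits arrive. They determine it except with probability $2^{-\kappa L+O(1)}$.

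In (ii), put $\theta=c_q/w_k\le1$. Every part has speed at least $\rho_k(c_q)$, so its group has been sent. The whole-block groups with indices $q,\dots,\nu$ have also been sent. Hence at least $\theta v_iL$ projections of each part arrive, and at least $(1-\theta+\kappa)L$ projections of the whole block. Fix a nonempty set of parts, with total fraction $v\le1$. There are at most $2^{vL+O(1)}$ vectors that are nonzero on exactly these parts. Each is annihilated by all received projections with probability at most
\[
2^{-(\theta v+1-\theta+\kappa)L}\le2^{-(v+\kappa)L}.
\]
A union bound proves (ii).

\emph{Step 4: decoding.} Choose $K$ so large that, for each receiver, these failure probabilities sum to less than $\epsilon/2$ over all $m>m_0$. Before the first epoch, let every transmitter repeat $B_1,\dots,B_{m_0}$ many times. Each receiver with a positive demand has a link whose capacity exceeds a fixed positive constant. So a finite preamble delivers these blocks with error probability below $\epsilon/2$. They also determine $B^k_m$ for $m\le m_0$.

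Suppose that no failure occurs at a receiver with demand $a>0$. We check that it knows all blocks up to $B_{n+\ex a}$ at the end of epoch $n$. For Receiver $(k,c)$, this follows from (ii) and \eqref{eq:inv}. Receiver $[d]$ obtains every piece at speed $R$, by (i).

Receiver $[d]\setminus\{l\}$ obtains from Transmitter $j\ne l$ all the pieces $U_{kj}(m)$ with $m\le n+\ex R$. From Transmitter $k\ne l$ it also obtains $D_k(n)$, because the parts making up this string are all sent in epoch $n$. Since $s_j\le R$, it knows every summand of $D_k(n)$ with index $j\ne l$, and so it recovers $U_{kl}(n+\ex{s_l})$. This completes the block $B_{n+\ex{s_l}}$.

The blocks up to $B_{n+\ex a}$ contain $(1+o(1))aK\lambda^{n+1}/(\lambda-1)$ bits. Epoch $n+1$ ends at time $(1+o(1))(1+2\beta)K\lambda^{n+2}/(\lambda-1)$. A receiver whose original demand was $x\ge\tau$ has $a\ge x/\lambda$. At time $N$ it therefore knows an initial segment of at least
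\[
(1-o(1))\frac{Nx}{(1+\beta)^2(1+2\beta)}
\]
bits. The demands are bounded, so for small $\beta$ this eventually exceeds $N(x-\epsilon)$ for every receiver. Demands below $\tau$ are $\epsilon$-admissible trivially.
\end{proof}

\begin{rem*}
By \eqref{eq:tail}, the sum in \eqref{eq:cost} equals
\[
\int_0^1\max\{s_l\pi_{kl}:\ l\ne k,\ s_l>0,\ 1-r_k/s_l>u\}\,du.
\]
This is a nonnegative combination of at most $d-1$ maxima of linear functions of $\pi$. Given the $d$ integrals, \eqref{eq:main} is thus a linear feasibility problem in $O(d^2)$ variables.
\end{rem*}

\begin{rem*}
Suppose that $s_l=\max_{k\ne l}r_k$ for all $l$, so that these demands add no requirement. Placing all of $p_l$ on an index $k$ with $r_k=s_l$ makes the sum in \eqref{eq:cost} vanish. The condition becomes
\[
(R-r_k)p_k\le b_k\ \text{ for all }k,\qquad\text{where }b_k=w_k\Big(1-\int_{(0,w_k]}\frac{d\rho_k(c)}c\Big).
\]
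For $R=\max_kr_k$, such a $p$ exists exactly when all $b_k\ge0$. This is the single-transmitter theorem \cite[Theorem 7]{li}. For larger $R$ we need, in addition, $\sum_kb_k/(R-r_k)\ge1$. In the on-off case $b_k=w_k-r_k$, and this is the one-or-all theorem \cite[Theorem 19]{li}.
\end{rem*}

\section{On-Off Multicast Networks}\label{sec:onoff}

\subsection{The general three-transmitter network}

Every nonempty subset of $\{1,2,3\}$ has one element, misses one element, or is the whole set. Theorem \ref{thm:main} therefore covers all on-off networks with three transmitters. Taking $\rho_k(c)=0$ for $c<w_k$ gives the following.

\begin{cor}\label{cor:three}
Let Receivers $\{k\}$, $[3]\setminus\{l\}$ and $[3]$ demand $r_k$, $s_l$ and $R$, ordered as in Example \ref{ex:main}. These seven demands are achievable if and only if there are six numbers $\pi_{kl}\ge0$ with sum $1$ such that
\[
w_k\ge r_k+(R-r_k)(\pi_{lk}+\pi_{jk})+(s_l-r_k)\pi_{kl}
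+\Big(1-\frac{r_k}{s_j}\Big)\big(s_j\pi_{kj}-s_l\pi_{kl}\big)^+
\]
for $(k,l,j)=(1,2,3),(2,1,3),(3,1,2)$. The last term is read as $0$ when $s_j=0$.
\end{cor}

When all the $\rho_k$ vanish, $\pi$ can be eliminated for every $d$.

\begin{cor}\label{cor:closed}
In Example \ref{ex:main}, let all $\rho_k$ be zero and put $W=w([d])$. The network is achievable if and only if
\[
W-\frac{s_l}Rw_l\ge R\ \text{ for all }l,\qquad\text{and}\qquad
\sum_{l:\,s_l<R}\frac{(R-W+w_l)^+}{R-s_l}\le1.
\]
\end{cor}

\begin{proof}
Condition \eqref{eq:main} reads $Rp_k+\max_{l\ne k}z_{kl}\le w_k$. For a given $p$, it can be met exactly when $Rp_l\le w_l$ and $\sum_{k\ne l}(w_k-Rp_k)\ge s_lp_l$ for all $l$. The latter inequality is $(R-s_l)p_l\ge R-W+w_l$. Thus each $p_l\ge0$ is confined to an interval with right end $w_l/R$. The first stated condition says that these intervals are nonempty. It also implies $W\ge R$, so the right ends sum to at least $1$. The second condition says that the left ends sum to at most $1$.
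\end{proof}

\begin{rem*}
For $d=3$ and $s_1=s_2=R$, Corollary \ref{cor:closed} gives the four inequalities of \cite[Theorem 21]{li}.
\end{rem*}

\subsection{Networks with two decoding rates}

We next allow arbitrary connections, and restrict the number of rates instead.

\begin{example}[two-rate network]\label{ex:two}
Let $0<s<R$, and let $\mathcal F$ and $\mathcal L$ be families of nonempty subsets of $[d]$. Every Receiver $S\in\mathcal F$ demands $R$, and every Receiver $S\in\mathcal L$ demands $s$.
\end{example}

\begin{thm}\label{thm:two}
The network in Example \ref{ex:two} is achievable if and only if there is an almost entropic function $f$ on the subsets of $[d]$ such that
\begin{align}
f(A)+w(S\setminus A)&\ge R&&\text{for all }A\subseteq S\in\mathcal F,\label{eq:fast}\\
s+\Big(1-\frac sR\Big)f(S)&\le w(S)&&\text{for all }S\in\mathcal L.\label{eq:slow}
\end{align}
\end{thm}

Condition \eqref{eq:slow} limits the interference that a slow receiver suffers from the fast data. It resembles the rank condition for linear block codes in \cite[Corollary 1]{spd}. The factor $1-s/R$ appears because the slow receiver eventually has a use for that data.

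\begin{proof}[Proof of converse]
Put $f(S)=h_S(s)/(1-s/R)$, which is almost entropic by Lemma \ref{lem:h}(c). For $S\in\mathcal L$ we have $s+h_S(s)=h_S(0)\le w(S)$, which is \eqref{eq:slow}. For $A\subseteq S\in\mathcal F$, Lemma \ref{lem:psi} gives
\[
f(A)+w(S\setminus A)\ge\psi_A(R)+\psi_{S\setminus A}(R)\ge\psi_S(R)\ge R.\qedhere
\]
\end{proof}

\begin{proof}[Proof of achievability]
Take a large integer $\Delta$ and a small $\gamma\in(0,R)$. Put $\lambda=(R/s)^{1/\Delta}$, $\delta=\gamma s/(6R)$ and $L_n=\lfloor K\lambda^n\rfloor$. Cut the message into blocks $B_n$, $n\ge1$, of $\lfloor(R-\gamma)L_n\rfloor$ bits. Blocks with $n\le0$ are empty.

Choose finite random variables $Z_1,\dots,Z_d$ with $|H(Z_A)-f(A)|\le\delta$ for all $A$. Let $P_n$ be the law of $L_n$ independent copies of this tuple, conditioned on every $A$-component being weakly $\delta$-typical. For large $K$, the $A$-component under $P_n$ takes at most $2^{L_n(f(A)+2\delta)}$ values. Each has probability at most $2^{-L_n(f(A)-3\delta)}$.

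For every $n\ge1$, the variable $Q$ supplies the following independent objects:
\begin{itemize}
\item a codeword $(Z_k(n,b))_{k\in[d]}\sim P_n$ for each value $b$ of $B_n$;
\item for each $k$, a uniformly random map $\phi_{k,n}$ from $Z_k$-sequences to strings of $\lceil w_kL_n\rceil$ bits;
\item for each $k$ and each value $b$ of $B_{n-\Delta}$, a uniform string $J_k(n,b)$ of that length.
\end{itemize}
Write $G_k(n,b)=\phi_{k,n}(Z_k(n,b))$. In epoch $n$, Transmitter $k$ sends $\lceil(1+\delta)L_n\rceil$ projections of
\[
E_k(n)=G_k(n,B_n)\oplus J_k(n,B_{n-\Delta}).
\]
A link of capacity $w_k$ delivers $E_k(n)$ except with probability exponentially small in $L_n$. A subscript $S$ will denote the tuple over $k\in S$.

Put
\[
f^*(S)=\min\Big\{R,\ \min_{A\subseteq S}\big(f(A)+w(S\setminus A)\big)\Big\}.
\]
Take $b\ne b'$. As in the analysis of deterministic networks in \cite{adt}, split according to the set $A\subseteq S$ of components on which the two codewords agree. On the other components, the random maps collide independently. Hence
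\begin{equation}\label{eq:coll}
\mathbb P\{G_S(n,b)=G_S(n,b')\}\le2^{\,d-L_n(f^*(S)-3\delta)}.
\end{equation}
The size of the range of $G_S(n,\cdot)$ is at most the number of values of $B_n$. For each $A\subseteq S$, it is also at most the number of $A$-components times the number of possible strings on $S\setminus A$. Hence
\begin{equation}\label{eq:range}
|\operatorname{range}G_S(n,\cdot)|\le2^{\,d+L_n(f^*(S)+2\delta)}.
\end{equation}

We bound the probability of a first decoding error. For this it suffices to analyze each block with the true earlier blocks supplied to the decoder. Knowing $B_{m-\Delta}$, Receiver $S$ obtains $G_S(m,B_m)$ from $E_S(m)$.

If $S\in\mathcal F$, then $f^*(S)=R$ by \eqref{eq:fast}. By \eqref{eq:coll}, the receiver identifies $B_m$ at the end of epoch $m$, except with probability at most $2^{d-(\gamma-3\delta)L_m}$. Here $\gamma>3\delta$.

If $S\in\mathcal L$, the receiver waits until the end of epoch $n=m+\Delta$. It accepts a candidate $b$ for $B_m$ if
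\[
G_S(m,b)=G_S(m,B_m)\qquad\text{and}\qquad E_S(n)\oplus J_S(n,b)\in\operatorname{range}G_S(n,\cdot).
\]
The true block passes both tests. For a wrong $b$, the string $J_S(n,b)$ is uniform and independent of everything else in the tests. By \eqref{eq:coll} and \eqref{eq:range}, the probability of accepting some wrong candidate is at most $2^{\xi}$, where
\begin{align*}
\xi&=L_m\big(R-\gamma-f^*(S)+3\delta\big)+L_n\big(f^*(S)+2\delta-w(S)\big)+2d\\
&\le L_n\Big(s+\Big(1-\frac sR\Big)f^*(S)-w(S)-\frac{\gamma s}R+5\delta\Big)+O(1)\\
&\le-\delta L_n+O(1).
\end{align*}
We used $L_m=(s/R)L_n+O(1)$, then $f^*\le f$ and \eqref{eq:slow}.

For large $K$, all these error probabilities sum to less than any given $\epsilon$. Counting bits and time slots as in Theorem \ref{thm:main}, a receiver with demand $x\in\{s,R\}$ decodes at an asymptotic rate of at least $x(1-\gamma/R)/(\lambda(1+\delta))$. This tends to $x$ as $\gamma\to0$ and $\Delta\to\infty$.
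\end{proof}

\subsection{Undecidability in general}

Yashfe \cite[Theorem 1]{yashfe} proved that no algorithm decides, given $n$ and an integer-valued function on the subsets of $[n]$, whether that function is almost entropic. The idea of building a network that tests a given entropy function is due to Chan and Grant \cite{cg}. Theorem \ref{thm:two} lets us do so with one message sequence and no relays.

\begin{cor}\label{cor:undec}
No algorithm decides whether a given on-off network with rational capacities and demands is achievable, where $d$ is part of the input. This remains true if the only demands are $s$ and $2s$.
\end{cor}

\begin{proof}
Let $g$ be an integer-valued function on the subsets of $[n]$. We may assume $g\ge0$ and $g(\emptyset)=0$, since otherwise it is not almost entropic. Put $\mu=1+\max g$, $s=n\mu+1$ and $R=2s$.

Give Transmitters $1,\dots,n$ capacity $\mu$. For each nonempty $S\subseteq[n]$, add two transmitters $a_S$ and $b_S$, with
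\[
w_{a_S}=R-g(S),\qquad w_{b_S}=s+\tfrac12g(S)-\mu|S|.
\]
Let Receiver $S\cup\{a_S\}$ demand $R$, and let Receiver $S\cup\{b_S\}$ demand $s$. Dividing all capacities and demands by $R$ puts the capacities in $(0,1]$. This only rescales $f$ in Theorem \ref{thm:two}, so we keep the unscaled numbers. We show that the network is achievable exactly when $g$ is almost entropic.

Suppose that an almost entropic $f$ satisfies \eqref{eq:fast} and \eqref{eq:slow}. The first condition, for Receiver $S\cup\{a_S\}$ and $A=S$, gives $f(S)\ge g(S)$. The second gives $f(S)\le f(S\cup\{b_S\})\le g(S)$. So $g$ is a restriction of $f$, and is almost entropic.

Conversely, suppose that $g$ is almost entropic. Then so is
\[
f(A)=g(A\cap[n])+\sum_{S:\,a_S\in A}w_{a_S}.
\]
This function satisfies \eqref{eq:slow} with equality. For $A\subseteq S\cup\{a_S\}$, the left side of \eqref{eq:fast} equals
\[
g(A\cap S)+\mu|S\setminus A|+R-g(S),
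\]
which is at least $R$ by the subadditivity of $g$.
\end{proof}

\section{Conclusion and Discussions}

We have determined the achievable region of one-or-almost-all networks for every number of transmitters, and with it the region of every three-transmitter on-off network. Li asked whether a sub-block construction stays optimal beyond his example. On this class it does: $d(d-1)$ substreams, additions modulo $2$ and erasure protection are enough. For arbitrary on-off connections and two rates, the region is described by the almost entropic cone. Corollary \ref{cor:undec} then rules out an algorithmic solution for all $d$ at once.

Two cases are not settled here. One is the general on-off network with a fixed number $d\ge4$ of transmitters and three or more rates. For $d=4$, only the receivers hearing exactly two transmitters fall outside Theorem \ref{thm:main}. The other is the case where receivers with several links have arbitrary capacity vectors, which remains open even for two transmitters.

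\end{document}
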